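# Warm-start Mixing Times and Parameterization of the Gibbs Sampler for Log-concave Nested Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

For a Gaussian target, the speed of the Gibbs sampler is given by an eigenvalue problem. We show that the same eigenvalue problem, formed from the covariance matrix and the mean full conditional variances, gives the warm-start mixing time for every log-concave target with a nested hierarchical structure. For a fixed number of levels, the upper and lower bounds differ by a factor that is polynomial in the number of parameters per node and polylogarithmic in all other quantities. The number of groups is unrestricted, no smoothness or strong convexity is assumed and hard constraints are allowed. The result covers random and level-by-level scans, in centred, non-centred and partially centred parameterizations. Examples show that a power of the node size is unavoidable and that the asymptotic $L^2$-rate is not determined in this way. For a three-level normal model with known variances and rounded data, centring gives polylogarithmic mixing from a warm start, whereas non-centring needs a number of sweeps at least proportional to the sample size.

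*Keywords*: GIBBS SAMPLER; HIERARCHICAL MODEL; LOG-CONCAVITY; MIXING TIME; PARAMETERIZATION; STOCHASTIC LOCALIZATION; WEAK POINCARÉ INEQUALITY

## 1. INTRODUCTION

Roberts and Sahu (1997) computed the convergence rates of Gibbs samplers for Gaussian targets and used them to choose between parameterizations of multilevel linear models. They ended with the hope that such calculations would remain valid for non-Gaussian models with a linear mean structure. Asymptotic normality does not settle this question. In a hierarchical model the number of parameters grows with the data, and the posterior of each random effect can stay far from Gaussian.

In this paper we prove a form of that hope for all log-concave nested models with a fixed number of levels. We obtain

(a) upper and lower bounds on the warm-start mixing time in terms of one eigenvalue, which agree up to logarithmic factors when the nodes have bounded size;

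(b) examples showing what this eigenvalue cannot determine;

(c) a criterion for comparing parameterizations, and an example in which it reverses the Gaussian recommendation.

### 1.1. *The Linear Relaxation Time*

Let $\pi$ be a log-concave density on $\mathbb R^n$ with covariance matrix $\Sigma$. Let $P_if=E(f\mid x_{-i})$ be the Gibbs update of co-ordinate $i$, and put $D_i=I-P_i$. Unmarked norms of functions are those of $L^2(\pi)$. With $v_i=E\operatorname{var}(x_i\mid x_{-i})$, define

$$
\tau=\tau(\pi)=\sup_{f\ \text{linear}}\frac{\operatorname{var}f}{\sum_i\|D_if\|^2}
=\lambda_{\max}\{\operatorname{diag}(v_1,\dots,v_n)^{-1}\Sigma\}.\tag{1}
$$

We call $\tau$ the *linear relaxation time*. It is at least 1 and is unchanged by rescaling the co-ordinates.

For a Gaussian target, $1/\tau=1-\lambda(A)$ in the notation of Roberts and Sahu (1997). Their theorem 2, which extends Amit (1996), then gives the random scan rate $\{1-1/(n\tau)\}^n$ per sweep. For other targets, equation (1) only shows that the relaxation time is at least of order $\tau$ sweeps. The question is whether some non-linear function can be much slower.

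### 1.2. *Earlier Work*

Hierarchical centring was studied by Gelfand *et al.* (1995) and is reviewed by Papaspiliopoulos *et al.* (2007). Zanella and Roberts (2021) found exact rates for Gaussian multilevel models. For other targets, Roberts and Sahu (2001) proposed rates based on Gaussian approximation, and Papaspiliopoulos and Roberts (2008) classified the qualitative stability of linear hierarchical samplers. Ascolani and Zanella (2024) proved dimension-free mixing for two-level models, asymptotically in the number of groups and under assumptions on how the data are generated.

Without using hierarchical structure, Ascolani *et al.* (2024) bounded the mixing time by a condition number when the target is strongly log-concave and smooth. Goyal *et al.* (2025) assumed isoperimetry and regular conditionals, and Kook and Vempala (2026) treated uniform distributions on convex bodies. The last two bounds carry powers of the dimension. Our bounds are two sided, are non-asymptotic and hold for each data set. Their logarithmic factors are, however, much larger than those available for Gaussian or smooth, well-conditioned targets.

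We use stochastic localization (Eldan, 2013), in the way that Chen and Eldan (2022) applied it to Markov chains, together with the needle decomposition and isoperimetric bound of Klartag (2017, 2023). Divergence equations and weighted Poincaré inequalities, which appear in lemmas 2 and 3, were also used for co-ordinate samplers by Kook and Vempala (2026).

### 1.3. *Plan of the Paper*

Section 2 states the main results and the three propositions behind them. Section 3 gives two limiting examples, Section 4 treats parameterization and Section 5 lists what remains open. Proofs are in Appendix A. Throughout, $C$ is an absolute constant that may change from line to line.

## 2. MIXING TIMES

### 2.1. *Nested Targets and Updating Strategies*

Partition the co-ordinates into *nodes*, each containing at most $k$ of them. Arrange the nodes in a rooted forest with at most $d$ levels. We call $\pi$ *$(d,k)$-nested* if

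$$
\pi(x)=\prod_{\text{nodes }a}\phi_a(x_a,\ x_{\text{ancestors of }a}).\tag{2}
$$

A node may have any number of children. Only the product in equation (2) is required to be log-concave, not the individual factors.

The standard example is a generalized linear mixed model with nested groups, known dispersion parameters and log-concave likelihood, priors and random-effect densities. The fixed effects form the root. Convex constraints linking a node to its ancestors are allowed.

Number the co-ordinates within each node. A *class* consists of all co-ordinates that have the same level and the same number, so there are $s\le dk$ classes. The members of a class are conditionally independent given the other co-ordinates. Hence updating them one at a time is the same as updating them jointly. Write $\Pi_j$ for the update of class $j$, and put

$$
\mathcal E(f)=\sum_{j=1}^s\|f-\Pi_jf\|^2\ \le\ \sum_{i=1}^n\|D_if\|^2 ,\tag{3}
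$$

where the inequality is that of Efron and Stein.

We consider two strategies. In a *random scan*, a sweep consists of $n$ updates of independently and uniformly chosen co-ordinates. In a *class scan*, a sweep updates every class once. The order of the classes may be fixed, or may change between sweeps independently of the chain. The usual level-by-level sampler is a class scan.

### 2.2. *Main Results*

Let $t_{\rm mix}(M,\varepsilon)$ be the least number of sweeps after which the chain is within $\varepsilon$ of $\pi$ in total variation, for every initial density bounded by $M\pi$.

**Theorem 1.** There are absolute constants $c_0,c>0$, and constants $K_d$ depending only on $d$, with the following property. Let $\pi$ be log-concave and $(d,k)$-nested on $\mathbb R^n$, and let $M\ge e$ and $0<\varepsilon\le c_0$. For the random scan and for every class scan,

$$
c_0\,\tau\ \le\ t_{\rm mix}(M,\varepsilon)\ \le\ K_d\,\tau\,\{k\log(n\tau M/\varepsilon)\}^{cd}.
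$$

The upper bound comes from a weak Poincaré inequality.

**Theorem 2.** Let $\pi$ be as in theorem 1 and let $0<\eta\le\frac12$. With constants of the same kind, every bounded $f$ satisfies

$$
\operatorname{var}f\le K_d\,\tau\,\{k\log(en\tau/\eta)\}^{cd}\,\mathcal E(f)+\eta\|f\|_\infty^2 .\tag{4}
$$

The lower bound is elementary. It follows from the next lemma with $f$ linear.

**Lemma 1.** Suppose that $f$ has a log-concave density under $\pi$. For $M\ge e$ and $\varepsilon\le c_0$, either strategy has $t_{\rm mix}(M,\varepsilon)\ge c_0\operatorname{var}(f)/\sum_i\|D_if\|^2$.

### 2.3. *Three Steps Towards Theorem 2*

It is natural to condition on the root and use induction on $d$, but there are two obstacles. First, the relaxation times of the levels multiply, giving a power of $\tau$. Secondly, the conditional sampler can be arbitrarily slow when a parent takes an atypical value, and among many groups some parents always do.

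The following propositions remove these obstacles. They hold for arbitrary log-concave densities. A *Gaussian tilt* of $p$ is a density proportional to

$$
p(x)\exp\Big\{\sum_i\big(y_ix_i-\tfrac12t_ix_i^2\big)\Big\},\qquad t_i>0 .
$$

Tilting preserves both log-concavity and the form (2).

The first proposition pays the factor $\tau$ once, and leaves a target whose linear relaxation time is polylogarithmic.

**Proposition 1.** Let $X$ have log-concave density $p$ on $\mathbb R^n$, let $0<\eta\le\frac12$ and put $L=\log(en/\eta)$. There is an observation $Y$ of $X$ whose posteriors $p^Y$ are Gaussian tilts of $p$, such that $P\{\tau(p^Y)>CL^2\}\le\eta$ and, for every bounded $f$,

$$
\operatorname{var}f\le C\tau(p)L^9\,E\operatorname{var}(f\mid Y)+\eta\|f\|_\infty^2 .
$$

The second shows that it is enough to control covariances with linear functions, and that a small multiple of the variance may be left over.

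**Proposition 2.** There is an absolute constant $C_0$ with the following property. Let $p$, $\eta$ and $L$ be as in proposition 1, and define $\mathcal E$ from any partition of the co-ordinates into classes. Suppose that every Gaussian tilt $q$ of $p$ with $\tau(q)\le C_0\tau(p)L^8$ satisfies

$$
\operatorname{cov}_q(f,\psi)^2\le K\mathcal E_q(f)+\frac{\operatorname{var}_qf}{C_0L}+\eta'\|f\|_\infty^2\tag{5}
$$

for all bounded $f$ and all linear $\psi$ with $\operatorname{var}_q\psi=1$. Then

$$
\operatorname{var}_pf\le C\tau(p)L^2\big\{(K+1)\mathcal E_p(f)+(\eta+\eta')\|f\|_\infty^2\big\}.
$$

A linear function cannot concentrate on a rare event. Atypical values of the root can therefore be discarded when proving inequality (5).

**Proposition 3.** Let $q$ be log-concave, let $\theta$ consist of at most $k$ of its co-ordinates, and let $0<\epsilon\le\frac1{10}$. Put $N=k\tau(q)/\epsilon$. There is a set $J$ such that $\tau\{q(\cdot\mid\theta)\}\le N^C$ for $\theta\in J$ and, for $f$ and $\psi$ as in proposition 2,

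$$
\operatorname{cov}(f,\psi)^2\le N^C\Big[E\{\operatorname{var}(f\mid\theta);\,\theta\in J\}+\sum_{i\in\theta}\|D_if\|^2\Big]+C\epsilon^{1/2}\operatorname{var}f .
$$

## 3. EXAMPLES

### 3.1. *A Power of the Node Size is Needed*

For $k\ge2$, let $\pi$ be uniform on

$$
\{(x,y)\in(0,1)^{2k}:\ x_i<y_j\text{ for all }i,j\}.
$$

This target is $(2,k)$-nested, with root $x$. The $x_i$ are the $k$ smallest of $2k$ independent uniform variables, in random order.

The covariance matrix of $x$ is exchangeable, with eigenvalues $\frac12\operatorname{var}(x_1-x_2)$ and $k^{-1}\operatorname{var}(\sum_ix_i)$. Both are at most 1, the second by the Efron–Stein inequality. Each $x_i$ is conditionally uniform on $(0,\min_jy_j)$, so its mean conditional variance is at least $1/48$. The same statements hold for $y$, and hence $\tau\le C$.

Now take $f=\max_ix_i$. It has the log-concave $\mathrm{beta}(k,k+1)$ distribution, with variance of order $1/k$. Comparing $f$ with the maximum of the other $x$s bounds $\sum_i\|D_if\|^2$ by the second moment of one uniform spacing, which is $2/\{(2k+1)(2k+2)\}$. Lemma 1 gives $t_{\rm mix}\ge k/C$.

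Thus log-concavity alone does not make $\tau$ a reliable guide. The mechanism is the one that slows the updating of cut points in ordinal regression (Cowles, 1996).

### 3.2. *The $L^2$-rate is Not Determined*

For $R\ge4$, put $z=x_1+x_2$ and let $\pi\propto e^{-z}$ on the triangle $\{z>0,\ |x_1-x_2|<1-z/R\}$. Uniformly in $R$, the variances are bounded above and the $v_i$ are bounded below. Hence $\tau\le C$.

Let $f$ be the tent function of $z$ with slope 1 and support $G=\{R-2\le z\le R-1\}$. An update that starts or ends in $G$ changes $z$ by at most $4/(R-1)$. Therefore

$$
\sum_i\|D_if\|^2\le CR^{-2}\pi(G)\le CR^{-2}\operatorname{var}f .
$$

The $L^2$-rate of the random scan tends to 1 as $R\to\infty$. So the last term of inequality (4) cannot be removed, even in two dimensions.

## 4. PARAMETERIZATIONS FOR LOG-CONCAVE MULTILEVEL MODELS

### 4.1. *A General Criterion*

Replace each node by an invertible linear function of itself plus a linear function of its ancestors. This preserves log-concavity and the form (2). Centred, non-centred and partially centred parameterizations are related in this way, so theorem 1 applies to all of them.

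**Corollary 1.** Suppose that two such parameterizations of a log-concave $(d,k)$-nested target have linear relaxation times $\tau_1\le\tau_2$. For $M$ and $\varepsilon$ as in theorem 1, and either strategy for each sampler,

$$
t^{(1)}_{\rm mix}\le c_0^{-1}K_d\{k\log(n\tau_1M/\varepsilon)\}^{cd}\,\frac{\tau_1}{\tau_2}\;t^{(2)}_{\rm mix}.
$$

For fixed $d$ and $k$, minimizing expression (1) therefore selects the best of these parameterizations up to logarithmic factors.

### 4.2. *A Three-level Model*

Take the random-effects structure of Roberts and Sahu (1997), section 4.2:

$$
\gamma_i\mid\mu\sim N(\mu,\sigma_\alpha^2),\qquad z_{ij}\mid\gamma_i\sim N(\gamma_i,\sigma_\beta^2),\qquad i\le I,\quad j\le n_i .
$$

Here $n_i\ge1$, the variances are known and $\mu$ has a flat prior. Give each $z_{ij}$ an arbitrary log-concave likelihood. The centred parameters are $(\mu,\gamma_i,z_{ij})$, and the non-centred parameters are $(\mu,\gamma_i-\mu,z_{ij}-\gamma_i)$. Both posteriors are $(3,1)$-nested.

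Write $\tau_{\rm c}$ and $\tau_{\rm nc}$ for their linear relaxation times. Let $\tau_{\rm G}$ be the value of $\tau_{\rm c}$ when each $z_{ij}$ is observed with $N(0,\sigma_e^2)$ error.

**Theorem 3.**

(a) If the posterior satisfies $\operatorname{var}(z_{ij}\mid\gamma_i)\le(\sigma_\beta^{-2}+\sigma_e^{-2})^{-1}$ for all $i$, $j$ and $\gamma_i$, then $\tau_{\rm c}\le1+2\tau_{\rm G}$. Moreover, $\tau_{\rm G}$ is bounded in terms of the three variances only.

(b) Suppose that each $z_{ij}$ is observed after rounding to an interval of length $h$. For every data set, $\tau_{\rm c}\le K$ and $\tau_{\rm nc}\ge K^{-1}\sum_in_i$, where $K$ depends only on $h$, $\sigma_\alpha$ and $\sigma_\beta$.

In the Gaussian one-way model, noisy data favour non-centring (Roberts and Sahu (1997), section 4.1). Theorems 1 and 3 show that this advice fails for rounding errors. However coarse the rounding, the centred sampler mixes faster from a warm start once the sample is large enough.

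## 5. DISCUSSION

We have not tried to optimize the exponent $c$. Its multiplication by $d$ comes from the induction, and we do not know whether the dependence on depth can be made polynomial. The bound is useful only when $\log M$ is moderate, so cold starts need a separate argument. Unknown variance components usually destroy log-concavity and are not covered. Crossed effects are covered only by placing the levels of all but one factor in the root, at a cost polynomial in their number.

## APPENDIX A

### A.1. *Log-concave Distributions*

We use Prékopa's theorem on marginals, the Brascamp–Lieb variance inequality (Brascamp and Lieb, 1976) and the following facts.

**(F1)** A log-concave law on $\mathbb R^n$ with covariance $\Sigma$ satisfies $\operatorname{var}g\le TE|\nabla g|^2$ with $T=C\log(en)\|\Sigma\|$ (Klartag, 2023). Consequently every 1-Lipschitz $g$ has $P(|g-Eg|>r)\le C\exp\{-r/(C\sqrt T)\}$ (Gromov and Milman, 1983). Bizeul *et al.* (2026) remove the logarithm, but we do not need this.

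**(F2)** Let $q$ be a log-concave density on the line, with standard deviation $\sigma$ and supremum $q^*$. Then $q^*\le1/\sigma$, each side of the mean has mass at least $1/e$, and the fourth central moment is at most $C\sigma^4$. The set $\{q\le uq^*\}$ has mass at most $u$, and $\{q\ge e^{-a}q^*\}$ has length at most $ea/q^*$ for $a\ge1$. See Lovász and Vempala (2007). On $\mathbb R^k$ we have $E\log(q^*/q)\le k$ (Bobkov and Madiman, 2011).

**(F3)** Under a log-concave law, a non-negative concave function $h$ has a log-concave survival function. Hence, if its mean is $\bar h>0$,

$$
P(h\le u\bar h)\le u,\qquad P(h>u\bar h)\le e^{1-u}.
$$

Given a log-concave density $p=e^{-V}$, let $(X,S)$ have density $e^{-s}$ on the interior $\mathcal K$ of $\{(x,s):s\ge V(x)\}$. Then $X$ has density $p$. Let $\ell_i(x,s)$ be the length of the chord of $\mathcal K$ through $(x,s)$ in direction $e_i$. This is a concave function. Put

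$$
m_i=m_i(p)=\int\sup_{x_i}p(x)\,dx_{-i}.
$$

The projection of $\mathcal K$ along $e_i$ carries the log-concave probability measure $\nu_i=m_i^{-1}e^{-s}\,dx_{-i}\,ds$. The law of $(X,S)$ is $m_i\,\nu_i\otimes dx_i$ on $\mathcal K$, so $\ell_i$ has mean $1/m_i$ under $\nu_i$. By (F3),

$$
E\ell_i^2\le Cm_i^{-2},\qquad E(\ell_i^{-1};\,\ell_i<\delta)\le m_i^2\delta .\tag{6}
$$

We also have

$$
\tfrac1{12}\le m_i^2v_i\le C,\qquad \int|p(x+ae_i)-p(x)|\,dx\le2|a|m_i .\tag{7}
$$

Indeed, every closed chord contains the conditional mode, so $v_i\le E\ell_i^2$. A density bounded by $b$ has variance at least $1/(12b^2)$, and Jensen's inequality then gives the lower bound. The last bound follows from unimodality.

We say that $p$ is in *standard units* if every $m_i=1$. In that case $\|\Sigma\|\le C\tau(p)$, and we put $h_i=\min(\ell_i,1)$. Rescale $S$ to have variance at most 1. Then (F1) holds for $(X,S)$ with

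$$
T=C\tau(p)\log(en)\ge1 .
$$

### A.2. *Two Lemmas*

In this section $p$ is in standard units.

**Lemma 2.** For every bounded $f$ there are a bounded function $g$ and a vector field $u\in H^1(p)$ such that $E(gF)=E(u\cdot\nabla F)$ for all smooth bounded $F$ with bounded gradient. With $\Gamma=E(fg)$, they satisfy

$$
\operatorname{var}f\le2\Gamma,\qquad Eg^2\le\Gamma,\qquad \sum_iE(u_i^2+T|\nabla u_i|^2)\le T\Gamma,\qquad |u|\le2\sqrt T\|f\|_\infty .
$$

*Proof.* First let $p$ be smooth and positive, and put $\mathcal L=\Delta-\nabla V\cdot\nabla$. Define

$$
\phi=(I-T\mathcal L)^{-1}f,\qquad g=f-\phi,\qquad u=T\nabla\phi .
$$

Integration by parts gives the required identity, and also $\Gamma=Eg^2+E|u|^2/T$. The spectral theorem and (F1) give $\Gamma\ge\frac12\operatorname{var}f$. Since $V$ is convex, Bochner's formula gives $\sum_iE|\nabla u_i|^2\le Eg^2$, and we have $|\nabla e^{t\mathcal L}f|\le(2t)^{-1/2}\|f\|_\infty$ (Bakry *et al.*, 2014). Integrating the last inequality gives the bound on $|u|$. Also $|g|\le2\|f\|_\infty$.

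In general, convolve $p$ with a Gaussian density whose variance tends to 0. The resulting densities converge to $p$ in $L^1$, and locally uniformly inside its support. Their Poincaré constants are at most $T+o(1)$. The corresponding $g$ and $u$ are uniformly bounded, so they have weak* limits along a subsequence. The identity and $\Gamma$ pass to the limit, and the bounds follow by lower semicontinuity. □

**Lemma 3.** Let $0<\delta\le1/e$ and $\Lambda=\log(1/\delta)$. For every $i$ and every bounded $g\in H^1(p)$,

$$
E(g^2h_i^{-2};\,h_i\ge\delta)\le C\Lambda^6E(g^2+T|\nabla g|^2)+C\delta\|g\|_\infty^2 .
$$

*Proof.* Drop the index from $\nu_i$, $\ell_i$ and $h_i$. By approximation we may take $g$ smooth inside the support. The set $\{h>\frac12\}$ contributes at most $4Eg^2$. By (F3), $\nu(\ell>\frac12)\ge\frac12$, and we may assume that this probability is less than 1.

We use the following case of Klartag (2017), theorems 1.2 and 1.5. Let $\nu$ have a smooth positive log-concave density on an open convex set, and let $\chi$ be bounded, nowhere zero and of mean zero. Then $\nu$ is a mixture of log-concave probability laws on line intervals, called needles, on almost all of which $\chi$ has mean zero. Moreover, a single 1-Lipschitz function $w$ is an arc-length parameter on almost every needle. In dimension 1 this is trivial.

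Apply this with $\chi=1\{\ell>\frac12\}-\nu(\ell>\frac12)$. Fix a needle, with parameter $r=w$, density $q(r)$ and supremum $q^*$. The chords above it form a planar convex set $\Omega$, with co-ordinates $\xi=(r,x_i)$. The law of $(X,S)$ is the corresponding mixture of the measures $q(r)\,d\xi$ on these sets. We refer to this measure as weight.

Let $G=\{|w-Ew|\le R,\ |x_i-Ex_i|\le R\}$, where $R=C\Lambda\sqrt T$. By (F1), $P(G^c)\le\delta^3$. Call a needle good if $\Omega\setminus G$ has weight at most $\frac1{16}$. The other needles have total probability at most $16\delta^3$. By (F2), $\Omega\cap\{q\ge q^*/4\}$ has weight at least $\frac12(\frac12-\frac14)=\frac18$. On a good needle, therefore,

$$
\Omega_0=\Omega\cap G\cap\{q\ge q^*/4\}
$$

has weight at least $\frac1{16}$.

On a chord with $\delta\le h\le\frac12$ we have $\int h^{-2}\,dx_i\le1/\delta$. Hence the bad needles, the set $\{q<\delta^2q^*\}$ and the set $G^c$ together contribute at most $C\delta\|g\|_\infty^2$. It remains to bound $\int g^2\,d\sigma$ on a good needle, where

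$$
d\sigma=q\,h^{-2}\,1\{\delta\le h\le\tfrac12,\ q\ge\delta^2q^*,\ \xi\in G\}\,d\xi .
$$

The interval $\mathcal I=\{q\ge\delta^2q^*\}$ has length at most $C\Lambda/q^*$, and it contains a point with $h>\frac12$. By concavity, $\{r\in\mathcal I:h\le a\}$ has length at most $2a|\mathcal I|$. Thus

$$
q^*\int_{\mathcal I\cap\{h\ge\delta\}}\frac{dr}{h}\le C\Lambda^2 .\tag{8}
$$

In particular, $\sigma$ has mass at most $C\Lambda^2$.

Let $\xi'$ have the normalized weight on $\Omega_0$ as its law, so that its density is at most $16q$. Put $\xi_a=(1-a)\xi+a\xi'$. We claim that the image of $\sigma\otimes\operatorname{law}(\xi')$ under $\xi_a$ has density at most

$$
C\Lambda^2(a+\delta)^{-2}q .\tag{9}
$$

Log-concavity gives $q(\xi)\le4q(\xi_a)$. If $a\le\delta$, fix $\xi'$ and change variables in $\xi$, using $h\ge\delta$. If $a>\delta$, then for fixed $\xi$ the density of $\xi_a$ is at most $16q^*a^{-2}$, and we integrate over $\xi$ using inequality (8). This proves the claim.

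Since $|\xi-\xi'|\le3R$, the Cauchy–Schwarz inequality gives

$$
g(\xi)^2\le2g(\xi')^2+CR^2\Lambda\int_0^1(a+\delta)|\nabla g(\xi_a)|^2\,da .
$$

By expressions (8) and (9),

$$
\int g^2\,d\sigma\le C\Lambda^2\int_\Omega g^2q\,d\xi+CR^2\Lambda^4\int_\Omega|\nabla g|^2q\,d\xi .
$$

Averaging over the needles completes the proof. □

### A.3. *Gaussian Observations*

Keep $p$ in standard units. Let $Y_i(t)=tX_i+B_i(t)$, where the $B_i$ are independent Brownian motions, independent of $(X,S)$. We observe each $Y_i$ at increasing times, in a bounded total number of steps, with each choice depending only on earlier observations. Let $Y$ be the whole record, let $t_i>0$ be the last time at which $Y_i$ is observed, and put $Z_i=B_i(t_i)$.

The posterior is $p^Y=pF$, where $F(x)\propto\exp\sum_i\{Y_i(t_i)x_i-\frac12t_ix_i^2\}$. Note that $\nabla\log F(X)=Z$. On any chord, $\sup F\le\int(F/\ell_i+|\partial_iF|)\,dx_i$. The posterior covariance is at most $\operatorname{diag}(1/t_i)$ by the Brascamp–Lieb inequality. Together with expression (7), these facts give

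$$
m_i(p^Y)\le E(h_i^{-1}+|Z_i|\mid Y),\qquad \tau(p^Y)\le12\max_i\frac{m_i(p^Y)^2}{t_i}.\tag{10}
$$

Take $g$, $u$ and $\Gamma$ from lemma 2. Its identity gives $E(g-u\cdot Z\mid Y)=0$. Given $X$, the variable $u\cdot Z$ is a sum of martingale differences, with mean 0 and variance $\sum_iu_i^2E(t_i\mid X)$. Hence $\Gamma=E\operatorname{cov}(f,\,g-u\cdot Z\mid Y)$, and so

$$
\Gamma^2\le E\operatorname{var}(f\mid Y)\,\Big\{\Gamma+\sum_iE(u_i^2t_i)\Big\}.\tag{11}
$$

*Proof of proposition 1.* Let $\delta$ be a power of 2 of order $\{\eta/(Cn)\}^2$, and put $\Lambda=\log(1/\delta)\le CL$. Begin by observing every $Y_i(1)$. At each later step, let $\bar h_i$ be the current posterior mean of $h_i$. If some $i$ has

$$
t_i\bar h_i^2<1\quad\text{and}\quad t_i<1/\delta,
$$

take the least such $i$, double $t_i$ and observe $Y_i(t_i)$. Otherwise stop. There are at most $2n\Lambda\le\delta^{-2}$ doublings.

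Every posterior of $(X,S)$ is log-concave. By (F3), the index chosen at a given step has $h_i(X,S)\le5\Lambda\bar h_i$, except with probability $\delta^4$. Outside an event of probability $\delta^2$, the final precisions therefore satisfy

$$
t_i\le C\Lambda^2h_i^{-2}\qquad\text{for all }i.\tag{12}
$$

We always have $t_i\le1/\delta$, and expression (6) gives $P(h_i<a)\le a^2$. Consequently

$$
E(u_i^2t_i)\le C\Lambda^2E(u_i^2h_i^{-2};\,h_i\ge\delta)+2\delta\|u\|_\infty^2 .
$$

Lemmas 2 and 3 now give $\sum_iE(u_i^2t_i)\le C\Lambda^8T(\Gamma+n\delta\|f\|_\infty^2)$. By inequality (11), either $\Gamma\le n\delta\|f\|_\infty^2$ or $\Gamma\le C\Lambda^8T\,E\operatorname{var}(f\mid Y)$. Since $\operatorname{var}f\le2\Gamma$, the variance bound follows.

It remains to bound $\tau(p^Y)$. By inequality (12), the probability that some $t_i$ reaches $1/\delta$ is at most $Cn\Lambda^2\delta$. If none does, then $\bar h_i\ge t_i^{-1/2}$ for every $i$ at the end, and (F3) gives

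$$
E(h_i^{-1};\,h_i\ge\delta\mid Y)\le C\Lambda\sqrt{t_i}.
$$

By expression (6) and Markov's inequality, $E(h_i^{-1};\,h_i<\delta\mid Y)\le1$ except with probability $\delta$.

Finally, let $\Xi$ be the maximum of $|B_i(t)|/\sqrt t$ over all $i$ and all $t\in\{1,2,4,\dots,1/\delta\}$. Then $E\exp(\Xi^2/4)\le Cn\Lambda$. By the Jensen and Markov inequalities, $E(\Xi\mid Y)\le2\sqrt\Lambda$ except with probability $Cn\Lambda\delta$. Expression (10) thus gives $\tau(p^Y)\le C\Lambda^2$ outside an event of probability $Cn\Lambda^2\delta\le\eta$. □

*Proof of proposition 2.* Observe all co-ordinates at the same fixed time $t\ge1$, and write $p_t$ for the posterior. We first show that

$$
P\{\tau(p_t)>C_0\tau(p)L^8\}\le\eta .\tag{13}
$$

Put $\delta=\eta/(Cn)$ and $\Lambda=\log(1/\delta)$. Fix $i$. Let $B$ be the event that $E\{h_i^{-2};\,h_i\ge\delta\mid Y(t)\}$ exceeds $\kappa=C_1\Lambda^7Tt$, and let $G(x)=P(B\mid X=x)$. Differentiating the Gaussian density gives

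$$
|\nabla G|\le C\sqrt t\,G\{\log(e/G)\}^{1/2}.
$$

Hence $g=(G+\delta^2)^{1/2}$ satisfies $|\nabla g|^2\le Ct\Lambda G$. By lemma 3,

$$
\kappa P(B)\le E(g^2h_i^{-2};\,h_i\ge\delta)\le C\Lambda^6\{(1+Tt\Lambda)P(B)+\delta^2\}+C\delta .
$$

For a large absolute constant $C_1$, this gives $P(B)\le C\delta$. We bound the other terms in expression (10) as in the preceding proof. The result is $m_i(p_t)\le\sqrt\kappa+1+C\sqrt{t\Lambda}$, except with probability $C\delta$. A union bound over $i$ proves inequality (13).

Now put $v(t)=E\operatorname{var}_{p_t}f$. The basic identity of stochastic localization (Chen and Eldan, 2022) is

$$
v'(t)=-E|\operatorname{cov}_{p_t}(f,X)|^2 .
$$

The covariance of $p_t$ is at most $I/t$. Further conditioning reduces mean conditional variances, so $E\mathcal E_{p_t}(f)\le\mathcal E_p(f)$. Inequalities (5) and (13) therefore give

$$
-tv'(t)\le\frac{v(t)}{C_0L}+W,\qquad W=K\mathcal E_p(f)+(\eta+\eta')\|f\|_\infty^2 .
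$$

Take $t^*=e^{4L}$ and $C_0\ge4$. Integration gives $v(1)\le e\{v(t^*)+4LW\}$.

To bound $v(t^*)$, let $\gamma$ be the $N(0,I/t^*)$ density and put $y=Y(t^*)/t^*$. By expression (7), the joint density $p(x)\gamma(y-x)$ is within $2n/\sqrt{t^*}$ of $p(y)\gamma(y-x)$ in $L^1$. Hence the mean $L^1$-distance between $p_{t^*}$ and the product law $N(y,I/t^*)$ is at most $4n/\sqrt{t^*}$.

A product law satisfies $\operatorname{var}f\le\mathcal E(f)$. The variance and each term of $\mathcal E$ are infima of $E(f-f_0)^2$ over families of functions $f_0$ bounded by $\|f\|_\infty$. When the law changes, each therefore changes by at most $4\|f\|_\infty^2$ times the $L^1$-distance. It follows that

$$
v(t^*)\le\mathcal E_p(f)+Cn^2(t^*)^{-1/2}\|f\|_\infty^2\le\mathcal E_p(f)+C\eta\|f\|_\infty^2 .
$$

Lastly, inequality (11) with every $t_i=1$ gives $\operatorname{var}_pf\le2(1+T)v(1)$. Combining these bounds proves the proposition. □

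### A.4. *Discarding Atypical Roots*

*Proof of proposition 3.* Put $q$ in standard units, centre it and write $x=(\theta,y)$. Let $\rho$ be the density of $\theta$, with supremum $\rho^*$. Since $\operatorname{var}(a\cdot\theta)\ge a_i^2v_i$ for every $i$, the covariance of $\theta$ has eigenvalues between $1/(12k)$ and $C\tau(q)$. If $y$ is empty, the statements about it below are omitted.

*Step 1: a central set.* Put $H=k/\epsilon$ and $R=C\sqrt N$, and let

$$
\Omega=\{\theta:\ |\theta|<R,\ \rho(\theta)>e^{-H}\rho^*\}.
$$

This set is convex. By (F2) and Markov's inequality, its mass is at least $1-2\epsilon$. It contains the ball of radius $r_0=(12k)^{-1/2}/10$ about 0. Otherwise it would miss a half-space whose mass, by (F2), is at least $1/e-1/10>2\epsilon$.

Put $\lambda=\epsilon/(H+k)$ and $J_0=(1-\lambda)\Omega$. Since $\rho\{(1-\lambda)\theta\}\ge e^{-\lambda H}\rho(\theta)$, the mass of $J_0$ is at least $1-3\epsilon$. Let $J_a$ be the open neighbourhood of $J_0$ of radius $a\lambda r_0/4$. Then $J_4\subset\Omega$. The concave function $\log\rho$ varies by at most $H$ on $\Omega$, so it is Lipschitz on $J_3$ with constant $4H/(\lambda r_0)\le N^C$. We take $J=J_2$.

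*Step 2: overlap.* For any co-ordinate $i$, define

$$
F_i(\theta,a)=\int\min\{q(x+ae_i),\,q(x-ae_i)\}\,dy .
$$

This is jointly log-concave, and $F_i(\theta,a)\le F_i(\theta,0)=\rho(\theta)$. By expression (7), $\int F_i(\theta,\frac14)\,d\theta\ge\frac12$. Hence some $\theta_0\in\Omega$ has $F_i(\theta_0,\frac14)\ge\rho(\theta_0)/4$.

Given $\theta\in J$, write $\theta=(1-b)\theta'+b\theta_0$, so that $|\theta'-\theta|\le4bR$. Choose $b=N^{-C}$, with $C$ large enough. Then $\theta'\in J_3$ and, with $r=b/4$,

$$
F_i(\theta,r)\ge\rho(\theta')(e^{-H}/4)^b\ge\rho(\theta)/2\qquad\text{for all }\theta\in J\text{ and all }i.\tag{14}
$$

*Step 3: the conditional targets.* Let $i$ be a co-ordinate of $y$ and let $\theta\in J$. By inequality (14), the chord length for $q(\cdot\mid\theta)$ is at least $2r$ with probability at least $\frac12$. Expression (6) then gives $m_i\{q(\cdot\mid\theta)\}\le C/r$.

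Next let $\psi$ be a linear function of $y$ with mean 0 and variance 1. Let $\sigma$ be its conditional standard deviation at $\theta_1\in\Omega$. The function $G(\theta,a)=\int_{\psi\ge a}q(\theta,y)\,dy$ is log-concave. After changing the sign of $\psi$ if necessary, (F2) gives $G(\theta_1,\sigma/10)\ge\rho(\theta_1)/4$. With $\beta=1/(H+k)$, it follows that, for all $\theta$,

$$
G\{(1-\beta)\theta+\beta\theta_1,\ \beta\sigma/10-2\}\ge(e^{-H}/4)^{\beta}\,G(\theta,-2).
$$

Integrating over $\theta$ gives $P(\psi\ge\beta\sigma/10-2)\ge1/C$. Chebyshev's inequality then gives $\sigma\le C(H+k)$. Together with the bound on $m_i$ and expression (7), this proves that $\tau\{q(\cdot\mid\theta)\}\le N^C$ on $J$.

*Step 4: the conditional mean.* Put $\phi(\theta)=E(f\mid\theta)$ and

$$
W=E\{\operatorname{var}(f\mid\theta);\,\theta\in J\}+\sum_{i\in\theta}\|D_if\|^2 .
$$

Let $i$ be a co-ordinate of $\theta$, let $|a|\le r$, and put $\theta^+=\theta+ae_i$ and $x^+=(\theta^+,y)$. Then

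$$
\phi(\theta^+)-\phi(\theta)=\{\phi(\theta^+)-f(x^+)\}+D_if(x^+)-D_if(x)+\{f(x)-\phi(\theta)\}.
$$

Square this and integrate it against $\min\{q(x),q(x^+)\}$. For $\theta\in J$, that function has $y$-integral at least $\rho(\theta)/2$, by inequality (14) and unimodality. Hence

$$
\int_{\theta,\theta^+\in J}\{\phi(\theta^+)-\phi(\theta)\}^2\rho(\theta)\,d\theta\le CW .\tag{15}
$$

Let $\xi$ have independent co-ordinates, each with density proportional to $(r_1^2-a^2)^2$ on $|a|\le r_1$. Choose $r_1=N^{-C}$ so that $2r_1\le r$ and $r_1\sqrt k<\lambda r_0/4$, and so that $\rho$ changes by at most a factor 2 over distance $r_1\sqrt k$ within $J_3$. Put

$$
\tilde\phi(\theta)=E\phi(\theta+\xi),\qquad U(\theta)=\operatorname{var}\phi(\theta+\xi).
$$

The Efron–Stein inequality and inequality (15) give $\int_{J_1}U\rho\le CkW$. The scores of the co-ordinates of $\xi$ are orthogonal and have variance $Cr_1^{-2}$, so $|\nabla\tilde\phi|^2\le Cr_1^{-2}U$. Apply (F1) to $\rho$ restricted to the convex set $J_1$, whose diameter is at most $2R$. For some constant $\bar f$ we obtain

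$$
\frac12\int_{J_0}(\phi-\bar f)^2\rho\ \le\ \int_{J_1}\{U+(\tilde\phi-\bar f)^2\}\rho\ \le\ N^CW .
$$

Thus $E\{(f-\bar f)^2;\,\theta\in J_0\}\le N^CW$.

*Step 5: the covariance.* The last inequality remains true with $\bar f=E(f\mid\theta\in J_0)$, and then $\|f-\bar f\|^2\le3\operatorname{var}f$. Let $\psi$ be any linear function of $x$ with mean 0 and variance 1. By (F2), $E(\psi^2;\,\theta\notin J_0)\le C\epsilon^{1/2}$. Split $E\{(f-\bar f)\psi\}$ according to whether $\theta\in J_0$, and apply the Cauchy–Schwarz inequality to each part. □

### A.5. *Proofs of the Main Results*

*Proof of theorem 2.* We use induction on $d$, the case $d=0$ being empty. We may assume that $k\le n$. Put $L=\log(en\tau/\eta)$ and $\eta_1=e^{-aL}$, where the absolute constant $a\ge1$ is chosen at the end. Write $Q$ for quantities bounded by $C(akL)^C$. Put

$$
U=K_{d-1}(CakL)^{c(d-1)},\qquad K_0=1 .
$$

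*One tree.* Let $p$ be log-concave and $(d,k)$-nested, with a single root $\theta$, dimension at most $n$ and $\tau(p)\le Q$. Let $q$ be a Gaussian tilt of $p$ with $\tau(q)\le Q$. Apply proposition 3 with $\epsilon=(CaL)^{-2}$. For almost every $\theta\in J$, the target $q(\cdot\mid\theta)$ is $(d-1,k)$-nested and has linear relaxation time at most $Q$. The induction hypothesis gives

$$
\operatorname{var}_q(f\mid\theta)\le QU\,\mathcal E_{q(\cdot\mid\theta)}(f)+\eta_1\|f\|_\infty^2 .
$$

Each root co-ordinate is a class by itself. Hence inequality (5) holds with $K=QU$ and $\eta'=Q\eta_1$. Proposition 2, applied with $\eta_1$, gives

$$
\operatorname{var}_pf\le QU\,\mathcal E_p(f)+Q\eta_1\|f\|_\infty^2 .\tag{16}
$$

*Several trees.* Now let $p$ have several trees, still with $\tau(p)\le Q$. The trees are independent, and each has linear relaxation time at most $\tau(p)$. Let $E_{<b}$ average over the trees preceding tree $b$. Let $\operatorname{var}_b$ and $\Pi_j^b$ denote the variance and the class updates within tree $b$. Then

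$$
\operatorname{var}f=\sum_bE\operatorname{var}_b(E_{<b}f).
$$

For fixed $j$, the operators $(I-\Pi_j^b)E_{<b}$ are mutually orthogonal projections that vanish on the range of $\Pi_j$. Therefore

$$
\sum_b\|(I-\Pi_j^b)E_{<b}f\|^2\le\|f-\Pi_jf\|^2 .
$$

Applying inequality (16) to each tree shows that it also holds for $p$, with its last term multiplied by $n$.

*General $\tau$.* Apply proposition 1 to $\pi$ with $\eta_1$. Except with probability $\eta_1$, the preceding bound applies to $\pi^Y$. Since $E\mathcal E_{\pi^Y}(f)\le\mathcal E_\pi(f)$, we obtain

$$
\operatorname{var}_\pi f\le\tau QU\,\mathcal E_\pi(f)+n\tau Q\eta_1\|f\|_\infty^2 .
$$

Here $n\tau Q\le Ca^Ce^{CL}$. A large absolute $a$ therefore makes the last coefficient at most $e^{-L}\le\eta$. The exponent in $Q$ depends on neither $c$ nor $d$. Taking $c$ at least as large as this exponent completes the induction. □

*Proof of lemma 1.* Normalize $f$ to have mean 0 and variance 1, and put $\kappa=\sum_i\|D_if\|^2$. For any $g$,

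$$
\|f-P_ig\|^2=\|P_i(f-g)\|^2+\|D_if\|^2\le\|f-g\|^2+\|D_if\|^2 .
$$

Iterate this and average over the scan. The transition operator $P^{(t)}$ for $t$ sweeps then satisfies $\|f-P^{(t)}f\|^2\le t\kappa$.

Start the chain from $\pi(\cdot\mid f>0)$. By (F2), this law has density at most $e$ relative to $\pi$, and it gives $f$ mean at least $\frac18$. After $t$ sweeps the mean of $f$ is at least $\frac18-(et\kappa)^{1/2}$. The density is still at most $e$, so this mean is also at most $(2e\Delta)^{1/2}$, where $\Delta$ is the total variation distance from $\pi$. Thus $t\kappa\le1/700$ implies that $\Delta>1/1400$, and we may take $c_0=1/1400$. □

*Proof of theorem 1.* Only the upper bound remains. Let $f\le M$ be the current density of the chain relative to $\pi$. By expression (3), one random scan update reduces $\operatorname{var}f$ by at least $\mathcal E(f)/n$.

For a class scan, condition on the orders and number the classes in the order of the current sweep. Put $f_0=f$ and $f_j=\Pi_jf_{j-1}$. Then

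$$
\|f-\Pi_jf\|^2\le\|f-f_j\|^2\le s\sum_{l=1}^s\|f_l-f_{l-1}\|^2=s(\|f\|^2-\|f_s\|^2).
$$

One sweep therefore reduces $\operatorname{var}f$ by at least $\mathcal E(f)/s^2$.

Apply theorem 2 with $\eta=\varepsilon^2/(2M^2)$, and let $K$ be its coefficient of $\mathcal E(f)$. Under either strategy, each sweep multiplies the positive part of $\operatorname{var}f-\varepsilon^2/2$ by at most $\exp\{-1/(Ks^2)\}$. Initially $\operatorname{var}f\le M$. After $\lceil Ks^2\log(2M/\varepsilon^2)\rceil$ sweeps we have $\operatorname{var}f\le\varepsilon^2$, and the total variation distance is at most $\varepsilon$. Since $s\le dk$, the result follows after increasing $c$ and $K_d$. □

*Proof of theorem 3.* (a) Put $\zeta=(\mu,\gamma)$ and $s_{ij}^2=\operatorname{var}(z_{ij}\mid\gamma_i)$. Integrating out $z_{ij}$ contributes curvature

$$
\sigma_\beta^{-2}-s_{ij}^2\sigma_\beta^{-4}\ge(\sigma_\beta^2+\sigma_e^2)^{-1}
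$$

in the direction $\gamma_i$. The negative log-density of $\zeta$ therefore has Hessian at least $\Sigma_{\rm G}^{-1}$, where $\Sigma_{\rm G}$ is the covariance of $\zeta$ in the Gaussian model. The full conditionals of the co-ordinates of $\zeta$ are the same in both models. Hence $\Sigma_{\rm G}\le\tau_{\rm G}\operatorname{diag}(v_\mu,v_{\gamma_1},\dots,v_{\gamma_I})$.

Let $f=a\cdot\zeta+b\cdot z$. Then $E\operatorname{var}(f\mid\zeta)=\sum b_{ij}^2Es_{ij}^2$, and the derivative of $E(z_{ij}\mid\gamma_i)$ is $s_{ij}^2/\sigma_\beta^2$. Since $v_{\gamma_i}\le\sigma_\beta^2/n_i$ and $s_{ij}\le\sigma_\beta$,

$$
v_{\gamma_i}\Big(\sum_jb_{ij}s_{ij}^2/\sigma_\beta^2\Big)^2\le\sum_jb_{ij}^2s_{ij}^2 .
$$

The Brascamp–Lieb inequality now gives $\operatorname{var}E(f\mid\zeta)\le2\tau_{\rm G}\sum_l\|D_lf\|^2$. This proves that $\tau_{\rm c}\le1+2\tau_{\rm G}$.

To bound $\tau_{\rm G}$, use

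$$
n_i\gamma_i^2\le2\sum_j\{(z_{ij}-\gamma_i)^2+z_{ij}^2\},\qquad I\mu^2\le2\sum_i\{(\gamma_i-\mu)^2+\gamma_i^2\}.
$$

These bound the diagonal part of the Gaussian precision matrix by a multiple of the whole matrix. The multiple depends only on the three variances.

(b) Given $\gamma_i$, the law of $z_{ij}$ is $N(\gamma_i,\sigma_\beta^2)$ truncated to an interval of length $h$. Its variance is a continuous function of the distance from $\gamma_i$ to the midpoint. It is always less than $\sigma_\beta^2$, and it tends to 0 as that distance grows. Part (a) therefore applies, with $\sigma_e$ depending only on $h$ and $\sigma_\beta$.

In the non-centred form, a change in $\mu$ shifts all the $z_{ij}$ together, and the density is constant in this direction within its support. Let $a\downarrow0$ in the second bound of expression (7). By Fatou's lemma, $2m_\mu$ is at least the expected sum, over $i$ and $j$, of the conditional densities of $z_{ij}$ at the ends of its interval. At the end nearer to $\gamma_i$, this density is at least $h^{-1}\exp\{-h^2/(8\sigma_\beta^2)\}$. Thus $m_\mu$ is at least a constant multiple of $\sum_in_i$.

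Also $\operatorname{var}\mu\ge E\operatorname{var}(\mu\mid\gamma)=\sigma_\alpha^2/I$, and $I\le\sum_in_i$. Hence

$$
\tau_{\rm nc}\ge\frac{\operatorname{var}\mu}{v_\mu}\ge C^{-1}m_\mu^2\operatorname{var}\mu\ge K^{-1}\sum_in_i .\qquad\square
$$
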